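\documentclass[11pt,a4paper]{article}
\usepackage{lmodern,microtype}
\usepackage[british]{babel}
\usepackage{amssymb,amsmath,amsthm,bm,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Targeting interior eigenvalues with an asymptotically\\ optimal number of shifted solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

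\begin{document}
\maketitle

\begin{abstract}
We determine how many shifted linear solves are needed to compute the eigenvalues singled out by an approximate eigenvector. Fix an angle $0<\theta<90^\circ$. Given a vector $\vec{x}$ and a Hermitian matrix $A$ with $\|A\|\le 1$, the task is to list at most $1/\cos^2\theta$ numbers that approximate, to accuracy $\eps$, every eigenvalue with an eigenvector within angle $\theta$ of $\vec{x}$. We work in exact arithmetic and access $A$ only through solves and products. We prove that, in the worst case over all dimensions, the task takes
\[
 \big(\lceil\tan^2\theta\rceil+o(1)\big)\,\frac{\log(1/\eps)}{\log\log(1/\eps)}
\]
solves as $\eps\to0$. The upper bound is attained by a new deterministic iteration with complex shifts. It needs no eigenvalue gap, returns approximate eigenvectors, and also applies to eigenvalues embedded in the continuous spectrum of a self-adjoint operator. The lower bound holds for randomised algorithms with arbitrary shifts and right-hand sides. We also analyse the Projected Rayleigh Quotient Iteration of Friess, Gilbert and Scheichl, with the residual norm as imaginary shift. From any initial angle below $\arcsin(1/\sqrt3)\approx35.26^\circ$, its residual after $k$ steps is at most $(\Gamma/k)^{k/2}$ times the initial one, where $\Gamma$ depends only on that angle. In this range the method is asymptotically within a factor of two of optimal.
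\end{abstract}

\section{Introduction}

Shifted linear solves are the standard way to reach eigenvalues in the interior of the spectrum of a Hermitian matrix. Close to an isolated eigenvalue very few of them are needed, since Rayleigh Quotient Iteration (RQI) converges cubically there \cite{parlett}. However, the region in which this can be guaranteed shrinks with the eigenvalue gap, and outside it RQI may leave a good initial vector for an unrelated eigenvector \cite{batterson,absil}. In band-gap and localisation problems the gaps can be extremely small, and what is known in advance is the rough shape of the wanted eigenvector.

For this situation Friess, Gilbert and Scheichl \cite{fgs} introduced Projected RQI (PRQI), which adds to the Rayleigh quotient an imaginary part determined by the residual. In their experiments PRQI finds the intended eigenvector from large initial angles, with little sensitivity to the gap. Their convergence theorem still requires an initial angle that is small in terms of the gap, and they leave the observed behaviour unexplained. This raises a question that goes beyond any one method: if an eigenvalue is specified only by a rough approximation of its eigenvector, how many solves does it take to compute it?

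In this paper, we answer this question asymptotically, including the leading constant. More precisely, fix $0<\theta<90^\circ$ and a vector $\vec{x}$. Call an eigenvalue in $[-1,1]$ a \emph{target} if it has an eigenvector within angle $\theta$ of $\vec{x}$. We show that, in exact arithmetic and in the worst case over all matrices, producing a short list that contains every target to accuracy $\eps$ takes
\begin{equation}\label{eq:answer}
 \big(\lceil\tan^2\theta\rceil+o(1)\big)\frac{L}{\log L}
 \quad\text{solves},\qquad L=\log(1/\eps)\to\infty .
\end{equation}
Thus convergence is superlinear even with no gap at all, but no method converges quadratically uniformly in the gap. The constant is $1$ up to $45^\circ$, it is $2$ up to about $54.7^\circ$, it is $3$ up to $60^\circ$, and so on.

The reason for \eqref{eq:answer} is as follows. A solve with imaginary shift $h$ resolves the spectrum at the length scale $h$. It locates a nearby target with an error of about $wh$, where $w$ is the weight of $\vec{x}$ on eigenvalues at a distance comparable to $h$ from the target. The weights belonging to different scales add up to at most one. Over $K$ solves a typical $w$ is therefore at most about $1/K$, and the error falls like $K^{-K}$. An adversary can enforce this rate by spreading weight evenly over the scales. It can do so around $\lceil\tan^2\theta\rceil$ targets at once, since this is the largest number of targets that leaves some weight unused.

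The same mechanism is at work in PRQI. We prove that, with the residual norm as imaginary shift and an initial angle below $\arcsin(1/\sqrt3)$, the unmodified method converges to the intended eigenvector whatever the gap. Its worst-case cost of reaching the residual $\eps$ is $(2+o(1))L/\log L$ solves for $\|A\|\le1$.

Several earlier methods make RQI more predictable, either by confining the shifts to an interval \cite{szyld,beattie} or by regularising Newton's method with the residual \cite{absil}. Complex perturbations that separate eigenvalues according to the shape of their eigenvectors are used in \cite{marletta,ovall,darrow}. The guarantees we know of for locating an eigenvalue by solves, before the gap is resolved, give linear convergence and hence $O(L)$ stages. Examples are bisection, the shift search of Garber et al.\ \cite{garber}, and the inverse iteration of Banks, Garza-Vargas and Srivastava \cite{banks}. Colbrook, Horning and Townsend \cite{colbrook} use complex shifts to compute smoothed spectral measures, and the quantity measured by our algorithm is the simplest such smoothing. Ding et al.\ \cite{ding} estimate the eigenvalues of large overlap without a gap assumption, but from quantum measurements of $\vec{x}^*e^{-itA}\vec{x}$. Lower bounds against adaptive algorithms are known for matrix--vector products \cite{chewi,bakshi}, and we borrow from that literature the use of rotation invariance. We are not aware of an earlier gap-free $o(L)$ upper bound, or of an earlier lower bound, for the problem studied here.

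The paper is organised as follows. Section~\ref{sec:problem} defines the problem and states the main theorem. Section~\ref{sec:prqi} analyses PRQI. The optimal iteration is presented in Section~\ref{sec:upper}, and the lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:cons} gives consequences for matrices with a small gap and for eigenvectors near a subspace.

\section{The Targeting Problem}\label{sec:problem}

Let $A$ be a self-adjoint operator on a complex Hilbert space, possibly unbounded. Hermitian matrices are the main example. We write $P_\lambda$ for the orthogonal projection onto $\ker(A-\lambda I)$ and $\angle(\vec{u},\vec{w})=\arccos(|\vec{u}^*\vec{w}|/(\|\vec{u}\|\|\vec{w}\|))$. The \emph{spectral measure} of a unit vector $\vec{x}$ is the probability measure $\nu$ with $\vec{x}^*f(A)\vec{x}=\int f\dd\nu$. We call $\nu(\{\lambda\})=\|P_\lambda\vec{x}\|^2$ the \emph{overlap} of $\vec{x}$ with $\lambda$. Logarithms without a subscript are natural.

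Throughout, $\theta\in(0,\pi/2)$ is fixed and
\[
 p=\cos^2\theta,\qquad N=\lceil\tan^2\theta\rceil=\lceil 1/p\rceil-1,\qquad L=\log(1/\eps).
\]
Thus $N$ is the largest integer with $Np<1$.

\begin{definition}
A \emph{target} is an eigenvalue $\lambda\in[-1,1]$ with $\nu(\{\lambda\})\ge p$. An algorithm \emph{succeeds with accuracy $\eps$} if it returns at most $1/p$ real numbers and every target is within $\eps$ of one of them.
\end{definition}

There are at most $1/p$ targets. The list is allowed to contain numbers that are not close to a target.

The algorithm is given $\vec{x}$, $p$ and $\eps$, and it accesses $A$ only through \emph{solves}. In a solve it chooses a shift $z\in\bbC$ and a vector $\vec{b}$, and it receives $(A-zI)^{-1}\vec{b}$, or a failure message if $z$ is in the spectrum. A product $A\vec{b}$ counts as a solve with $z=\infty$. All other computation is exact and free. Each choice may be any measurable function of the earlier answers and of a random seed.

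\begin{theorem}\label{thm:main}
Fix $\theta\in(0,\pi/2)$ and let $\eps\to0$.
\begin{enumerate}[(i)]
\item There is a deterministic algorithm which, for every self-adjoint $A$ and every unit vector $\vec{x}$, succeeds with accuracy $\eps$ after at most
\[
 N\frac{L}{\log L}\Big(1+O\Big(\frac{\log\log L}{\log L}\Big)\Big)
\]
solves. The implied constant depends only on $\theta$. With each listed number $c$ it returns a unit vector $\vec{y}$ with $\|(A-cI)\vec{y}\|\le\eps$. If $\lambda$ is a target and $|c-\lambda|\le\eps$, then for every $d>\eps$
\begin{equation}\label{eq:vector}
 \sin^2\angle(\vec{y},P_\lambda\vec{x})\le\frac2p\,\nu\big(\{t:0<|t-\lambda|<d\}\big)+\frac{\eps^2}{(d-\eps)^2}.
\end{equation}
\item Fix $\kappa>0$ and $b\ge1$. For each $\eps$ there is a random pair $(A,\vec{x})$ on which every randomised algorithm with at most $(N-\kappa)L/\log L$ solves succeeds with probability $o(1)$, uniformly over algorithms. Here $A$ is real symmetric, $\|A\|\le1$, and distinct eigenvalues of $A$ are more than $\eps$ apart. The conclusion holds even if each solve may have $b$ right-hand sides and the spectrum of $A$ is known in advance.
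\end{enumerate}
\end{theorem}

If $\lambda$ is isolated, we can take $d$ to be the gap, and the first term in \eqref{eq:vector} vanishes. In general, the choice $d=\sqrt\eps$ shows that the angle tends to zero with $\eps$, even for an embedded eigenvalue. The matrices in (ii) have multiple eigenvalues, and their dimension grows with $1/\eps$ and $b$. Since their spectrum is known, inertia counts would not help the algorithm.

Our algorithm uses solves of the following form. For $c\in\bbR$ and $h>0$, to \emph{probe $c$ at height $h$} is to compute
\[
 \vec{y}(c,h)=h\big[A-(c-ih)I\big]^{-1}\vec{x}.
\]
With $\psi_{c,h}(t)=h^2/((t-c)^2+h^2)$, the squared norm and the Rayleigh quotient of this vector are
\[
 m(c,h)=\int\psi_{c,h}\dd\nu,\qquad R(c,h)=\frac1{m(c,h)}\int t\,\psi_{c,h}(t)\dd\nu(t).
\]
No extra product is needed, because $A\vec{y}=h\vec{x}+(c-ih)\vec{y}$. We call a set \emph{$d$-separated} if its points are at least $d$ apart.

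\begin{lemma}\label{lem:kernel}
\begin{enumerate}[(a)]
\item The unit vector $\vec{y}=\vec{y}(c,h)/\sqrt{m(c,h)}$ satisfies
$|R(c,h)-c|\le\|(A-cI)\vec{y}\|\le h/\sqrt{m(c,h)}$.
\item For all $c,c'\in\bbR$ and $h,h'>0$ we have $\psi_{c,h}\ge\alpha\,\psi_{c',h'}$ on $\bbR$, where
\begin{equation}\label{eq:alpha}
 \alpha=\frac{h^2}{(c-c')^2+h^2+h'^2}.
\end{equation}
\item If $\cC$ is finite and $d$-separated, then $\sum_{c\in\cC}\psi_{c,h}\le1+14h^2/d^2$ on $\bbR$. The same bound holds for $\sum_{c\in\cC}m(c,h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $(t-c)^2\psi_{c,h}(t)\le h^2$ and the Cauchy--Schwarz inequality. For (b), put $z=c+ih$. Then
\[
 |t-z|^2\le\big(|c'-z|+|t-c'|\big)^2\le\big(|c'-z|^2+h'^2\big)\big(1+(t-c')^2/h'^2\big).
\]
For (c), the point of $\cC$ nearest to $t$ contributes at most $1$. The $j$th point on either side of it is at distance at least $jd/2$ from $t$. These points contribute at most $8(h/d)^2\sum_j j^{-2}\le14h^2/d^2$. Integration against $\nu$ gives the last claim.
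\end{proof}

\section{Projected Rayleigh Quotient Iteration without a Gap}\label{sec:prqi}

We consider PRQI in the simplified form of \cite[Algorithm~3.2]{fgs}, with the residual norm as imaginary shift. Starting from a unit vector $\vec{x}^{(0)}$ in the domain of $A$, it computes
\begin{gather*}
 \mu^{(k)}=(\vec{x}^{(k)})^*A\vec{x}^{(k)},\qquad \gamma^{(k)}=\|(A-\mu^{(k)}I)\vec{x}^{(k)}\|,\\
 \vec{x}^{(k+1)}=\frac{[A-(\mu^{(k)}-i\gamma^{(k)})I]^{-1}\vec{x}^{(k)}}{\|[A-(\mu^{(k)}-i\gamma^{(k)})I]^{-1}\vec{x}^{(k)}\|}.
\end{gather*}
If $\gamma^{(k)}=0$, the sequence is constant from then on. Apart from the initial product $A\vec{x}^{(0)}$, each step costs one solve.

The local theorem in \cite{fgs} requires the tangent of the initial angle to be bounded by a multiple of the gap. The following result needs no gap. Its proof views a step as a reweighting of the spectral measure; see \cite{shen} for a related reweighting in continuous time.

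\begin{theorem}\label{thm:prqi}
Let $\lambda$ be an eigenvalue of $A$, let $p_k=\|P_\lambda\vec{x}^{(k)}\|^2$, and suppose that $s=1-p_0<1/3$. Put $\Gamma=2s/(1-3s)$. Then for all $k\ge1$
\begin{equation}\label{eq:prqi}
 |\mu^{(k)}-\lambda|\le\gamma^{(k)}\le\gamma^{(0)}\Big(\frac{\Gamma}{k}\Big)^{k/2},
\end{equation}
and $\angle(\vec{x}^{(k)},P_\lambda\vec{x}^{(0)})$ decreases monotonically to zero.
\end{theorem}

\begin{proof}
Let $\nu_k$ be the spectral measure of $\vec{x}^{(k)}$, and suppose that $\gamma^{(k)}>0$. Under $\nu_k$, the function $T_k(t)=(t-\mu^{(k)})/\gamma^{(k)}$ has mean $0$ and variance $1$. Put
\[
 Z_k=\int\frac{\mathrm{d}\nu_k}{1+T_k^2},\qquad u_k=\frac{1-Z_k}{Z_k},\qquad d=T_k(\lambda).
\]
Then $\mathrm{d}\nu_{k+1}=\mathrm{d}\nu_k/((1+T_k^2)Z_k)$. Since the mean minimises the mean square deviation,
\begin{equation}\label{eq:resstep}
 (\gamma^{(k+1)})^2\le\int(t-\mu^{(k)})^2\dd\nu_{k+1}=u_k(\gamma^{(k)})^2 .
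\end{equation}

We next show that $u_k$ is paid for by an increase in the overlap. On $\bbR\setminus\{\lambda\}$, the integrals of $1$, $T_k$ and $T_k^2$ against $\nu_k$ are $1-p_k$, $-p_kd$ and $1-p_kd^2$. For all real $T$ and $\tau$, the Cauchy--Schwarz inequality gives
\[
 \frac1{1+T^2}\le(1+\tau T)^2+\tau^2 .
\]
We integrate this over $\bbR\setminus\{\lambda\}$ and add the contribution of $\lambda$, to obtain
\[
 Z_k\le\frac{p_k}{1+d^2}+1-p_k-2\tau p_kd+\tau^2(2-p_k).
\]
The choice $\tau=p_kd/(2-p_k)$ yields
\[
 1-Z_k\ge\frac{p_kd^2}{1+d^2}+\frac{p_k^2d^2}{2-p_k}\ge\frac{2p_k}{2-p_k}\cdot\frac{d^2}{1+d^2}.
\]
Therefore
\begin{equation}\label{eq:gain}
 p_{k+1}=\frac{p_k}{Z_k}\Big(1-\frac{d^2}{1+d^2}\Big)\ge p_k(1+u_k)-\frac{2-p_k}{2}u_k=p_k+\frac{3p_k-2}{2}u_k .
\end{equation}
Since $p_0>2/3$, the sequence $p_k$ is non-decreasing. Summing \eqref{eq:gain} gives $\sum_ku_k\le2(1-p_0)/(3p_0-2)=\Gamma$. The second inequality in \eqref{eq:prqi} now follows from \eqref{eq:resstep} and the inequality of arithmetic and geometric means. For the first, Cauchy--Schwarz on $\bbR\setminus\{\lambda\}$ gives $(p_kd)^2\le(1-p_k)(1-p_kd^2)$, so that $d^2\le(1-p_k)/p_k<1$.

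If some $\gamma^{(k)}$ vanishes, then $\vec{x}^{(k)}$ is an eigenvector for $\lambda$, and the remaining claims are clear. Otherwise, the density of $\nu_k$ with respect to $\nu_0$ is
\[
 \prod_{j<k}\frac{1+u_j}{1+T_j(t)^2}\le e^{\Gamma}.
\]
For $t\ne\lambda$ it tends to zero, because $|T_j(t)|\to\infty$ by \eqref{eq:prqi}. Dominated convergence gives $p_k\to1$. Finally, $P_\lambda\vec{x}^{(k)}$ is a multiple of $P_\lambda\vec{x}^{(0)}$, so $p_k$ is the squared cosine of the stated angle.
\end{proof}

For $\|A\|\le1$ and a fixed $\theta<\arcsin(1/\sqrt3)$, PRQI thus reaches the residual $\eps$ within $(2+o(1))L/\log L$ steps. This is twice the lower bound in Theorem~\ref{thm:main}(ii). The factor two is not an artefact of the proof.

\begin{proposition}\label{prop:sharp}
For each fixed $\theta>0$ and each small $\eps$, there are a diagonal matrix with $\|A\|=1$ and a vector within angle $\theta$ of an eigenvector, from which PRQI needs at least $(2-o(1))L/\log L$ steps to reach $\gamma^{(k)}\le\eps$.
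\end{proposition}

\begin{proof}
Let $s=\min\{\sin^2\theta,1/20\}$, $n=\lceil\log_2(1/\eps)\rceil$ and $w=s/(2n+2)$. Let $\nu_0$ give weight $1-s$ to $0$ and weight $w$ to each of $\pm2^{-j}$, $0\le j\le n$. By symmetry $\mu^{(k)}=0$. Since $\Gamma<1/4$, \eqref{eq:resstep} gives $\gamma^{(k+1)}\le\gamma^{(k)}/2$. As long as $\gamma^{(k)}>\eps$, there is an eigenvalue $t\in[\gamma^{(k)},2\gamma^{(k)})$, and
\[
 \nu_{k+1}(\{t\})\ge w\prod_{j\le k}\big(1+t^2/(\gamma^{(j)})^2\big)^{-1}\ge we^{-16/3}.
\]
Hence $(\gamma^{(k+1)})^2\ge e^{-6}w(\gamma^{(k)})^2$. Also $(\gamma^{(0)})^2\ge w$. The first $k$ with $\gamma^{(k)}\le\eps$ therefore satisfies $(k+1)\log(e^6/w)\ge2L$, and $\log(1/w)=\log L+O(1)$.
\end{proof}

\section{A Multilevel Iteration}\label{sec:upper}

To remove both the factor two and the restriction on the angle, we depart from PRQI in two ways. We keep the right-hand side $\vec{x}$ fixed, so that no target can lose its weight. We also reduce the imaginary shift by a large, prescribed factor, and check afterwards whether the reduction was safe.

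Let $\bar N=\lfloor1/p\rfloor$, which equals $N$ unless $1/p$ is an integer. Fix $\beta\in(0,1]$, depending only on $p$, such that
\[
 p_*=\frac{p}{1+\beta^2}\quad\text{satisfies}\quad(\bar N+1)p_*>1 .
\]
The reduction factor is $\rho=2^{-q}$ for an integer $q$. In this section all implied constants depend only on $p$, and $\rho$ is assumed to be sufficiently small in terms of $p$. In particular,
\begin{equation}\label{eq:rho}
 \rho\le\beta/7,\qquad\rho\le\sqrt{p_*},\qquad1+14\rho^2<(\bar N+1)p_* .
\end{equation}

\subsection{The algorithm}

A finite set $\cC\subset\bbR$ is an \emph{$h$-cover} if $m(c,h)\ge p_*$ for all $c\in\cC$ and every target is within $\beta h$ of $\cC$. To \emph{sift} a set at height $h$ is to probe its points and discard those with $m(c,h)<p_*$. A point within $\beta h$ of a target $\lambda$ is never discarded, since $m(c,h)\ge p\,\psi_{c,h}(\lambda)\ge p_*$. By Lemma~\ref{lem:kernel}(c) and \eqref{eq:rho},
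\begin{equation}\label{eq:count}
 \text{an $(h/\rho)$-separated set sifted at height $h$ has at most $\bar N$ points.}
\end{equation}

There are two ways to refine an $h$-cover $\cC$. The first is a branch-and-prune step, of the kind used to find large Fourier coefficients \cite{km}.

\medskip\noindent\emph{Halving.} Take the points of the lattice $\beta h\mathbb{Z}$ within $3\beta h/2$ of $\cC$, and sift them at height $h/2$.

\medskip
This costs at most $4|\cC|$ solves. Every target is within $\beta h/2$ of one of these lattice points, so the result is an $(h/2)$-cover. By Lemma~\ref{lem:kernel}(c), it has at most $B=(1+4/\beta^2)/p_*$ points.

\medskip\noindent\emph{Leap.} Let $\cC'$ be a maximal $h$-separated subset of $\{R(c,h):c\in\cC\}$, and probe its points at height $h'=\rho h$. For each $c\in\cC$ choose $c'\in\cC'$ with $|c'-R(c,h)|<h$. \emph{Accept} the leap if, with $\alpha$ as in \eqref{eq:alpha},
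\begin{equation}\label{eq:test}
 D(c):=m(c,h)-\alpha\,m(c',h')\le p\beta^2/8\qquad\text{for all }c\in\cC .
\end{equation}
In that case the result is $\cC'$ sifted at height $h'$.

\medskip
The results of probes are stored, so a leap costs at most $|\cC|$ solves. Algorithm~\ref{alg:main} combines the two steps.

\begin{algorithm}[t]
\caption{Multilevel targeting iteration}\label{alg:main}
\begin{algorithmic}[1]
\Require unit vector $\vec{x}$, overlap $p$, accuracy $\eps$, reduction factor $\rho=2^{-q}$
\State $h\gets1/\beta$, \ $\cC\gets\{0\}$ sifted at height $h$
\While{$h>\rho\eps/2$}
 \State Attempt a leap from $\cC$
 \If{the leap is accepted}
  \State $\cC\gets$ the result of the leap
 \Else
  \State $\cC\gets$ the result of $q$ successive halvings of $\cC$
 \EndIf
 \State $h\gets\rho h$
\EndWhile
\State Choose a maximal $(h/\rho)$-separated subset of $\cC$
\State \Return its points $c$ and the normalised vectors $\vec{y}(c,h)$
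\end{algorithmic}
\end{algorithm}

\subsection{Convergence}

We first show that the test \eqref{eq:test} prevents a target from being lost.

\begin{lemma}\label{lem:sound}
An accepted leap turns an $h$-cover into a $\rho h$-cover with at most $\bar N$ points.
\end{lemma}

\begin{proof}
The bound on the size is \eqref{eq:count}. Let $\lambda$ be a target and let $c\in\cC$ satisfy $|\lambda-c|\le\beta h$. Suppose that $v=|\lambda-c'|/h'>\beta$. With $z=c+ih$ we have $|c'-z|\ge h$, and so $|\lambda-z|\le|c'-z|(1+v\rho)$. By \eqref{eq:rho}, $(1+v\rho)^2\le1+v^2/2$. Hence
\[
 \frac{\alpha\,\psi_{c',h'}(\lambda)}{\psi_{c,h}(\lambda)}=\frac{|\lambda-z|^2}{(|c'-z|^2+h'^2)(1+v^2)}\le\frac{1+v^2/2}{1+v^2}<1-\frac{\beta^2}{4}.
\]
Now $D(c)=\int(\psi_{c,h}-\alpha\psi_{c',h'})\dd\nu$, and the integrand is non-negative by Lemma~\ref{lem:kernel}(b). Since $\psi_{c,h}(\lambda)\ge1/2$, the atom at $\lambda$ alone gives $D(c)>p\beta^2/8$. This contradicts \eqref{eq:test}. Thus $|\lambda-c'|\le\beta h'$, and $c'$ survives the sifting.
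\end{proof}

To see that most leaps are accepted, we measure how much weight lies on pairs of spectral points at a distance comparable to $h$. Let $\varphi(v)=\min\{v,1/v\}$, with $\varphi(0)=0$, and put
\[
 E_h(s)=\int\varphi(|t-s|/h)\dd\nu(t),\qquad e(h)=\int E_h(s)\dd\nu(s).
\]
For each $v\ge0$, summing two geometric series gives $\sum_{j\in\mathbb{Z}}\varphi(v\rho^{-j})\le2/(1-\rho)\le4$. Consequently, for every $h$,
\begin{equation}\label{eq:budget}
 \sum_{j\ge0}e(\rho^jh)\le4 .
\end{equation}

\begin{lemma}\label{lem:complete}
There is a constant $\kappa_p>0$, depending only on $p$, such that a leap from an $h$-cover is accepted whenever $e(h)\le\kappa_p\rho$.
\end{lemma}

\begin{proof}
Fix $c\in\cC$. Outside the interval $|t-c|\le h\sqrt{2/p_*}$ we have $\psi_{c,h}\le p_*/2$, so this interval has measure at least $p_*/2$. It therefore contains a point $s$ with $E:=E_h(s)\le2e(h)/p_*$.

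Write $c'=R(\tilde c,h)$ with $\tilde c\in\cC$. By Lemma~\ref{lem:kernel}(a), consecutive points in the chain $s$, $c$, $R(c,h)$, $c'$, $\tilde c$ are $O(h)$ apart. Lemma~\ref{lem:kernel}(b) then shows that $\psi_{c,h}$ and $\psi_{\tilde c,h}$ are both $O(\psi_{s,h})$. With $v=|t-s|/h$ we have $v\,\psi_{s,h}(t)\le\varphi(v)$, and so
\begin{equation}\label{eq:newton}
 |c'-s|\le\frac1{p_*}\int|t-s|\,\psi_{\tilde c,h}(t)\dd\nu(t)=O(hE).
\end{equation}

We now bound the integrand of $D(c)$. For $v>1$ it is at most $\psi_{c,h}(t)=O(\varphi(v))$. For $v\le1$ we write it as
\[
 \big[\psi_{c,h}(t)-\psi_{c,h}(c')\big]+\big[\psi_{c,h}(c')-\alpha\big]+\alpha\big[1-\psi_{c',h'}(t)\big].
\]
A kernel of height $h$ has Lipschitz constant at most $1/h$. The three terms are therefore at most $|t-c'|/h$, $\rho^2$ and $|t-c'|/h'$. Their sum is at most $2\varphi(v)/\rho+2|c'-s|/h'+\rho^2$. Integrating and using \eqref{eq:newton}, we obtain
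\[
 D(c)\le O\big(e(h)/\rho\big)+\rho^2 .
\]
This is at most $p\beta^2/8$ when $\kappa_p$ and $\rho$ are small enough.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0<\eps<1$ and let $\rho$ be sufficiently small in terms of $p$. Algorithm~\ref{alg:main} succeeds with accuracy $\eps$, and its vectors have the properties stated in Theorem~\ref{thm:main}(i). It uses at most
\begin{equation}\label{eq:cost}
 \bar N\frac{L}{\log(1/\rho)}+O\Big(\frac{\log(1/\rho)}{\rho}\Big)
\end{equation}
solves.
\end{theorem}

\begin{proof}
The initial set is a $(1/\beta)$-cover, because the targets lie in $[-1,1]$. By Lemma~\ref{lem:sound} and the properties of halving, $\cC$ is an $h$-cover after each pass through the loop. At the end $h\le\rho\eps/2$. By \eqref{eq:count} the returned list has at most $\bar N$ points, and every target is within $\beta h+h/\rho\le\eps$ of it.

By Lemma~\ref{lem:kernel}(a), the residuals are at most $h/\sqrt{p_*}\le\eps$. If $\lambda$ is a target and $|c-\lambda|\le\eps$, then
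\[
 \sin^2\angle(\vec{y},P_\lambda\vec{x})=\frac1{m(c,h)}\int_{t\ne\lambda}\psi_{c,h}\dd\nu .
\]
We bound $\psi_{c,h}$ by $1$ for $|t-\lambda|<d$ and by $h^2/(d-\eps)^2$ elsewhere. Since $m(c,h)\ge p_*\ge p/2$, this gives \eqref{eq:vector}.

The loop is executed $L/\log(1/\rho)+O(1)$ times. By \eqref{eq:budget} and Lemma~\ref{lem:complete}, at most $4/(\kappa_p\rho)$ leaps are rejected. An attempted leap costs at most $\bar N$ solves, unless the previous leap was rejected, in which case it costs at most $B$. Each rejection also costs at most $4Bq$ solves for the halvings. Adding these gives \eqref{eq:cost}.
\end{proof}

From now on we take $1/\rho$ to be a power of two within a factor of two of $L/(\log L)^3$. The last term in \eqref{eq:cost} is then $O(L/(\log L)^2)$, and $\log(1/\rho)=\log L-O(\log\log L)$. This proves Theorem~\ref{thm:main}(i) when $1/p$ is not an integer.

\subsection{Integer values of \texorpdfstring{$1/p$}{1/p}}

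Suppose that $1/p=N+1$, as for $\theta=45^\circ$. Then Algorithm~\ref{alg:main} may follow $\bar N=N+1$ points, one more than we can afford. However, the lightest of $N+1$ separated clusters has weight at most about $p$. If it contains a target, it contains almost nothing else, and PRQI resolves it very quickly.

We modify the algorithm as follows, for small $\eps$. Consider the first time, if any, that an accepted leap produces a cover with $N+1$ points $c_0,\dots,c_N$. Let $h$ be its height, so that these points are $(h/\rho)$-separated. Put $r=\lceil\sqrt L\rceil$ and $\eta=4^{-r}$, and carry out three steps once.
\begin{enumerate}
\item Apply $2r$ halvings to a copy of the cover, obtaining an $\eta h$-cover. Each of its points lies within $3h$ of exactly one $c_i$. Let $\cC_i$ be the set of those within $3h$ of $c_i$.
\item Probe all these points at height $H=\sqrt\eta\,h$. Put $m_i=\max_{c\in\cC_i}m(c,H)$, with $m_i=0$ if $\cC_i$ is empty. Relabel so that $m_0$ is the smallest.
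\item For each $c\in\cC_0$, run $2r$ steps of PRQI from the normalised vector $\vec{y}(c,H)$, and store the final Rayleigh quotient. Delete $c_0$ from the original cover and resume the loop at height $h$.
\end{enumerate}
When the loop ends, sift the stored numbers at the final height and add them to $\cC$ before the final selection.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) for integer $1/p$]
The additional work is $O(\sqrt L)$ solves. We check that no target is lost and that later accepted leaps produce at most $N$ points.

The arguments for halving and for Lemma~\ref{lem:sound} treat each target separately. The loop therefore continues to cover the targets within $\beta h$ of $c_1,\dots,c_N$. Suppose that a target $\lambda$ is within $\beta h$ of $c_0$. Then some $c\in\cC_0$ satisfies $|c-\lambda|\le\eta h$, so that $\psi_{c,H}(\lambda)\ge1/(1+\eta)$. Points in different sets $\cC_i$ are at least $h$ apart. Lemma~\ref{lem:kernel}(c) thus gives $\sum_im_i\le1+14\eta$, whence $m_0\le p(1+14\eta)$. The overlap of the normalised vector $\vec{y}(c,H)$ with $\lambda$ is therefore at least
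\[
 \frac{p\,\psi_{c,H}(\lambda)}{m_0}\ge1-15\eta .
\]
Its residual is $O(1)$ by Lemma~\ref{lem:kernel}(a). Theorem~\ref{thm:prqi} applies with $\Gamma=O(\eta)$, and shows that the stored number differs from $\lambda$ by $O(\eta^r)=O(4^{-L})$. The final height exceeds $\rho^2\eps/2$. For small $\eps$, the stored number is therefore within $\beta$ times the final height of $\lambda$. The enlarged set $\cC$ is thus a cover, and the output has the properties proved in Theorem~\ref{thm:upper}.

In a pass through the loop at height $\tilde h$, each new point lies within $O(\tilde h)$ of an old one. All later points therefore lie within $O(h)$ of $\{c_1,\dots,c_N\}$, and hence at distance at least $h/(2\rho)$ from $c_0$. Suppose that a later accepted leap produces $l\le N+1$ points $c'$ at height $h'$. At each $t\in\bbR$, either $\psi_{c_0,h}(t)\le16\rho^2$, or $\psi_{c',h'}(t)\le16\rho^2$ for all these points. With Lemma~\ref{lem:kernel}(c), it follows that
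\[
 \psi_{c_0,h}+\sum_{c'}\psi_{c',h'}\le1+O(\rho^2).
\]
Integration gives $(l+1)p_*\le1+O(\rho^2)$. Since $(N+2)p_*>1$, we have $l\le N$ for small $\rho$. Hence \eqref{eq:cost} holds with $N$ in place of $\bar N$, up to the additional $O(\sqrt L)$ solves.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

We now prove Theorem~\ref{thm:main}(ii). We first replace solves by linear measurements of the spectral measure. We then surround each of $N$ targets by small random weights, one at every scale, and show that these weights hide the finer scales.

\subsection{Reduction to moments}

Let $\cT\subset[-1,1]$ be a finite set, known to the algorithm. For shifts $z_1,\dots,z_k\in(\bbC\setminus\cT)\cup\{\infty\}$, let $Q_k(t)$ be the product of $(t-z_i)(t-\bar z_i)$ over the finite shifts. With $P$ ranging over real polynomials, define
\[
 F_k=\{P/Q_k:\deg P\le2k\},\qquad V_k=\{P/Q_k^4:\deg P\le8k\}.
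\]
These spaces increase with $k$ and contain the constants. A product of four elements of $F_k$ lies in $V_k$.

A \emph{moment algorithm} interacts with a measure $\nu$ on $\cT$ as follows. In round $k$ it chooses $z_k\notin\cT$, and it receives $\int f\dd\nu$ for all $f\in V_k$.

\begin{lemma}\label{lem:reduce}
Fix $\cT$, $K$, $b$ and $\delta>0$. To each probability measure $\nu$ on $\cT$ one can assign a random pair $(A,\vec{x})$, with $A$ real symmetric and $\vec{x}$ of spectral measure $\nu$, such that the following holds. The spectrum of $A$ is $\cT$, with multiplicities independent of $\nu$. For every algorithm making $K$ solves with $b$ right-hand sides each, there is a randomised moment algorithm with at most $K$ rounds whose output distribution, for every $\nu$, differs from that of the given algorithm by at most $\delta$ in total variation.
\end{lemma}

\begin{proof}
For a large integer $M$, let $A_0=\bigoplus_{t\in\cT}tI_M$. Let $\vec{\xi}$ have blocks $\sqrt{\nu(\{t\})}\,\vec{\omega}_t$, where the $\vec{\omega}_t$ are independent uniform unit vectors in $\bbR^M$. For an independent Haar-distributed orthogonal matrix $U$, put $A=UA_0U^T$ and $\vec{x}=U\vec{\xi}$.

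A shift in $\cT$ fails whatever $\nu$ is, so we may assume that none is used. Separating real and imaginary parts, the $k$th solve applies matrices $f(A)$ to at most $2b$ real vectors. Here $f$ is the real or imaginary part of $1/(t-z_k)$, or $f(t)=t$ if $z_k=\infty$. Multiplication by such an $f$ maps $F_{k-1}$ into $F_k$.

\emph{Step 1: only inner products matter.} We reveal $U$ gradually, as in lower bounds for matrix--vector products \cite{chewi,bakshi}. We maintain orthonormal vectors $\vec{u}_i$ and their images $\hat{\vec{u}}_i=U\vec{u}_i$, starting with $\vec{u}_1=\vec{\xi}$. The $\hat{\vec{u}}_i$ span $\vec{x}$ and all inputs and outputs so far. Given everything revealed, $U$ is uniformly distributed subject to $U\vec{u}_i=\hat{\vec{u}}_i$.

If an input contributes a new direction $\hat{\vec{u}}$, then $U^T\hat{\vec{u}}$ is a uniform unit vector orthogonal to the $\vec{u}_i$. We generate it by orthonormalising a fresh standard Gaussian vector against them. If an output, written in the coordinates of $A_0$, contributes a new direction $\vec{u}$, then $U\vec{u}$ is a uniform unit vector orthogonal to the $\hat{\vec{u}}_i$. It can be drawn without any knowledge of $\nu$.

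At most $s=2bK$ Gaussian vectors $\vec{g}_1,\dots,\vec{g}_s$ are needed. By induction, after the $k$th solve each $\vec{u}_i$ is a linear combination of the vectors
\[
 f(A_0)\vec{w},\qquad f\in F_k,\quad\vec{w}\in\{\vec{\xi},\vec{g}_1,\dots,\vec{g}_s\}.
\]
The coefficients, and the coordinates of the outputs in the basis $(\hat{\vec{u}}_i)$, are determined by the inputs and the inner products of these vectors. Let $G_t$ be the $M\times s$ block of $(\vec{g}_1,\dots,\vec{g}_s)$ belonging to $t$. The inner products are the entries of
\begin{equation}\label{eq:data}
 \int f\dd\nu,\qquad\sum_tf(t)\,G_t^TG_t,\qquad\sum_tf(t)\sqrt{\nu(\{t\})}\,G_t^T\vec{\omega}_t,
\end{equation}
where $f$ is a product of two elements of $F_k$.

\emph{Step 2: the inner products can be simulated.} Given $G_t$, the vector $G_t^T\vec{\omega}_t$ is distributed as $(G_t^TG_t/M)^{1/2}\vec{y}$. Here $\vec{y}$ consists of the first $s$ coordinates of a uniform vector on the sphere of radius $\sqrt M$ in $\bbR^M$. As $M\to\infty$, the matrix factor tends to $I$ in probability. The density of $\vec{y}$ is proportional to $(1-\|\vec{y}\|^2/M)_+^{(M-s-2)/2}$ and converges pointwise to the standard Gaussian density. By Scheff\'e's lemma, for large $M$ we may replace all the $G_t^T\vec{\omega}_t$ by independent standard Gaussian vectors, independent of the $G_t$, at a cost of at most $\delta$ in total variation. The choice of $M$ does not depend on $\nu$.

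A moment algorithm receives the first quantity in \eqref{eq:data} and can sample the second itself. After the replacement, the $s$ coordinates of the third are independent centred Gaussian processes, linear in $f$, with covariance $\int f\tilde f\dd\nu$. To sample them, extend in each round an $L^2(\nu)$-orthonormal basis to the span of the required functions, and assign independent standard normal values to each new basis function. This has the correct law even for adaptive shifts, since each new function is determined by the past and is orthogonal to the earlier ones. It uses only integrals of products of four elements of $F_k$, which the moment algorithm receives. If the procedure ever meets inconsistent data, we let it stop with an empty list.
\end{proof}

\subsection{A family of hard instances}

Let $n$ be the largest integer with $4^{-n}>\eps$. For signs $s_1,\dots,s_n\in\{\pm1\}$ and $0\le a\le n$, put
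\[
 c_a=\sum_{i\le a}s_i4^{-i},\qquad\cD_a=\{z\in\bbC:|z-c_a|<4^{-a}\}.
\]
We refer to $a$ as a \emph{level}. The discs are nested, and discs of level $a$ belonging to different prefixes $s_1,\dots,s_a$ are disjoint. Moreover,
\begin{equation}\label{eq:spacing}
 4^{-a}/6\le|c_{a'}-c_a|\le4^{-a}/3\qquad\text{for }a<a'.
\end{equation}
Let $\cT$ consist of $1$ and all possible points $c_a$. These are multiples of $4^{-n}$, so they are more than $\eps$ apart.

Take $N$ sign sequences, called \emph{paths} and indexed by a superscript $j$. Their prefixes of length $N$ are fixed and distinct. All other signs are independent and uniform. With independent standard normal variables $g_a^j$, put
\[
 \bar w=\frac{1-Np}{2Nn},\qquad\sigma=\frac{\bar w}{\log n},\qquad w_a^j=\bar w+\sigma g_a^j .
\]
Writing $\delta_t$ for the unit mass at $t$, define
\begin{equation}\label{eq:hard}
 \nu=\sum_{j=1}^N\Big(p\,\delta_{c_n^j}+\sum_{a=N}^{n-1}w_a^j\,\delta_{c_a^j}\Big)+w_*\delta_1,
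\end{equation}
where $w_*$ makes the total mass equal to one. With probability $1-o(1)$, all $|g_a^j|\le\log n$. On this event $\nu$ is a probability measure and $c_n^1,\dots,c_n^N$ are targets. A moment algorithm can also be run on a signed measure, so we analyse \eqref{eq:hard} without conditioning on this event.

Fix one path and drop the superscript. The \emph{depth} $\ell(z)$ of a shift is the largest $a\in\{1,\dots,n\}$ with $z\in\cD_a$, or $0$ if there is none. We measure the progress of the algorithm along the path by
\[
 \Phi_0=N,\qquad\Phi_k=\max\{\Phi_{k-1},\ell(z_k)\}+16 .
\]
The next lemma shows that the available rational functions are nearly constant on scales that the algorithm has not yet reached.

\begin{lemma}\label{lem:interp}
There is an absolute constant $C$ with the following property. If $k\ge1$, $\Phi_k\le a\le n$ and $f\in V_k$, then for all real $t,t'$ within $4^{-a}/3$ of $c_a$,
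\[
 |f(t)-f(t')|\le C\,4^a|t-t'|\max_{N\le i<a}|f(c_i)| .
\]
\end{lemma}

\begin{proof}
Translate and scale so that $\cD_a$ is the unit disc, and let $|\zeta|\le1$. For $1\le i\le8k+1$, let $t_i$ be the image of $c_{a-i}$. These levels are at least $N$, because $a\ge N+16k$. By \eqref{eq:spacing},
\[
 |\zeta-t_i|\le4^i,\qquad|t_i-t_j|\ge4^i/6\quad\text{for }j<i .
\]
Write $f=P/Q$ with $Q=Q_k^4$. Lagrange interpolation of $P$ gives
\begin{equation}\label{eq:lagrange}
 f(\zeta)=\sum_{i=1}^{8k+1}f(t_i)\,\frac{Q(t_i)}{Q(\zeta)}\prod_{j\ne i}\frac{\zeta-t_j}{t_i-t_j}.
\end{equation}
In the product, a factor with $j<i$ has modulus at most $6\cdot4^{j-i}$. A factor with $j>i$ has modulus at most $1+6\cdot4^{i-j}$. The product therefore has modulus at most $e^26^{i-1}4^{-i(i-1)/2}=2^{-i^2+O(i)}$.

Next consider a finite shift $z=z_{k+1-s}$, where $1\le s\le k$. The definition of $\Phi_k$ gives $\ell(z)\le a-16s$, so $z\notin\cD_{a-16s+1}$. By \eqref{eq:spacing}, after scaling we have $|z|\ge4^{16s}/6$. Thus $z$ and $\bar z$ are at distance at least $4^{16s-2}$ from $\zeta$, and $Q(\zeta)\ne0$. Each shift contributes eight linear factors to $Q$. Hence
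\[
 \log_2\Big|\frac{Q(t_i)}{Q(\zeta)}\Big|\le8\sum_{s\ge1}\log_2\big(1+4^{i+2-16s}\big)\le16\sum_{s\ge1}(i+2-16s)_++O(1),
\]
which is at most $(i+2)^2/2+O(1)$.

The coefficient of $f(t_i)$ in \eqref{eq:lagrange} is therefore at most $2^{-i^2/2+O(i)}$ in modulus, with absolute constants. So $|f|$ is bounded on the closed unit disc by an absolute multiple of $\max_i|f(t_i)|$. Cauchy's estimate for $f'$ on $|\zeta|\le1/3$ completes the proof.
\end{proof}

\subsection{The progress made by one solve}

Put
\[
 u=\lceil\log\log n\rceil,\qquad S=\lceil\log_4(1/\sigma)\rceil+2u=(1+o(1))\log_4n .
\]
For a level $a$ with $N\le a\le n-S$, let $\tau$ be the first round with $\Phi_\tau>a$. We say that $a$ is \emph{skipped} if this round exists and $\ell(z_\tau)\ge a+S$.

\begin{lemma}\label{lem:skip}
For any moment algorithm with finitely many rounds, any path and any such level $a$, the probability that $a$ is skipped is $O(2^{-u})$, with an absolute constant.
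\end{lemma}

\begin{proof}
Let $a'=a+S-u$. Condition on the seed of the algorithm and on the signs and weights of the other paths. On the given path, condition on $s_1,\dots,s_{a'}$ and on the weights $w_i$ with $i\ge a$. What remains random is the Gaussian vector $\vec{g}=(g_i)_{N\le i<a}$ and the signs beyond level $a'$.

Let $\nu'$ be obtained from $\nu$ by moving to $c_{a'}$ the atoms at $c_i$, $a'<i\le n$, of this path. Then $\nu'$ does not depend on the remaining signs. The rule defining $\tau$ involves only $\cD_1,\dots,\cD_a$. If the algorithm is run on $\nu'$, then $z_\tau$ is therefore independent of the remaining signs. The $2^u$ possible discs $\cD_{a'+u}=\cD_{a+S}$ are disjoint and equally likely. So, on $\nu'$, the level $a$ is skipped with probability at most $2^{-u}$.

Now fix the remaining signs as well, and compare the runs on $\nu$ and $\nu'$ before round $\tau$. Define the linear maps
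\[
 \vec{v}(f)=\big(f(c_i)-f(1)\big)_{N\le i<a},\qquad\Delta(f)=\frac1\sigma\int f\dd(\nu-\nu').
\]
There is a linear functional $\Lambda$, fixed by the conditioning, such that
\[
 \int f\dd\nu'=\Lambda(f)+\sigma\,\vec{v}(f)^T\vec{g},\qquad\int f\dd\nu=\Lambda(f)+\sigma\big(\vec{v}(f)^T\vec{g}+\Delta(f)\big).
\]
The moved atoms have total absolute weight at most $W=p+\sum_{i\ge a'}|w_i|$. Each moves by at most $4^{-a'}$, and $4^{a-a'}\le4^{-u}\sigma$. Applying Lemma~\ref{lem:interp} to $f-f(1)$, we obtain
\begin{equation}\label{eq:hidden}
 |\Delta(f)|\le CW4^{-u}\|\vec{v}(f)\|\qquad\text{for }f\in V_k\text{ with }\Phi_k\le a .
\end{equation}
In particular, such an $f$ with $\vec{v}(f)=\vec{0}$ gives the same known answer in both runs.

As the spaces $V_k$ grow, use Gram--Schmidt to choose functions $f_1,f_2,\dots$ whose vectors $\vec{v}(f_i)$ form an orthonormal basis of $\vec{v}(V_k)$. In both runs, the answers before round $\tau$ are the same function of a sequence $Y_1,Y_2,\dots$, where
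\[
 Y_i=\vec{v}(f_i)^T\vec{g}\ \text{ on }\nu',\qquad Y_i=\vec{v}(f_i)^T\vec{g}+\Delta(f_i)\ \text{ on }\nu .
\]
Each $f_i$ is determined by $Y_1,\dots,Y_{i-1}$. Given these values, $Y_i$ is normal with variance one, and its mean is $0$ on $\nu'$ and $\Delta(f_i)$ on $\nu$. Taking $f=\sum_i\Delta(f_i)f_i$ in \eqref{eq:hidden} shows that, on every run,
\[
 \sum_i\Delta(f_i)^2\le(CW4^{-u})^2 .
\]
By the chain rule, the relative entropy between the two laws of $(Y_i)$ is at most $(CW4^{-u})^2/2$. By Pinsker's inequality, their total variation distance is at most $CW4^{-u}/2$.

With the signs fixed, the sequence $(Y_i)$ determines whether $a$ is skipped. Finally, $\mathbb{E}W\le p+n(\bar w+\sigma)\le1$. Averaging shows that, on $\nu$, the level $a$ is skipped with probability at most $2^{-u}+C4^{-u}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Consider a moment algorithm with at most $K\le(N-\kappa)L/\log L$ rounds. For each number $c$ in its output, append a round with shift $c+i(4^{-n}-\eps)/2$. There are now at most $K'=K+\lfloor1/p\rfloor$ rounds. If $c_n^j$ is within $\eps$ of an output, then one of these shifts lies in $\cD_n^j$, and the final value of $\Phi^j$ is at least $n$.

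On each path,
\[
 \Phi_k-\Phi_{k-1}=16+\big(\ell(z_k)-\Phi_{k-1}\big)_+ .
\]
The last term is positive for at most one path, because the discs $\cD_N^j$ are disjoint. Every level $a$ with $\Phi_{k-1}\le a\le\ell(z_k)-S$ is skipped, with $\tau=k$. The last term is therefore at most $S$ plus the number of levels skipped in round $k$.

Let $X$ be the total number of skipped levels on all paths. If all $N$ points $c_n^j$ are found, then summing over rounds and paths gives
\[
 Nn\le N^2+K'(16N+S)+X .
\]
Since $n=L/\log4+O(1)$ and $S=(1+o(1))\log L/\log4$, this forces $X\ge(\kappa-o(1))n$. But $\mathbb{E}X=O(Nn2^{-u})=o(n)$ by Lemma~\ref{lem:skip}. By Markov's inequality, all $N$ points are found with probability $o(1)$, uniformly over moment algorithms.

The same holds after conditioning on the event that all $|g_a^j|\le\log n$, since this event has probability $1-o(1)$. Draw $\nu$ from the conditioned law, and then draw $(A,\vec{x})$ as in Lemma~\ref{lem:reduce} with $\delta=1/n$. This pair has all the stated properties.
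\end{proof}

\section{Small Gaps and Eigenvectors near a Subspace}\label{sec:cons}

Theorem~\ref{thm:main} also describes the price of a small gap when the eigenvectors themselves are wanted.

\begin{corollary}\label{cor:gap}
Fix $\theta$. Consider Hermitian matrices with $\|A\|\le1$ whose distinct eigenvalues are at least a known distance $\delta$ apart. The task is to return at most $1/p$ vectors such that, for each target $\lambda$, one of them is within angle $\delta$ of $P_\lambda\vec{x}$. As $\delta\to0$, the worst-case number of solves required is
\[
 \big(\lceil\tan^2\theta\rceil+o(1)\big)\frac{\log(1/\delta)}{\log\log(1/\delta)},
\]
both for deterministic algorithms and for randomised algorithms with a fixed positive success probability.
\end{corollary}

\begin{proof}
Put $L_0=\log(1/\delta)$ and apply Theorem~\ref{thm:main}(i) with $\eps=\delta e^{-\sqrt{L_0}}$. By \eqref{eq:vector} with $d=\delta$, each target has a listed pair $(c,\vec{y})$ with angle $O(e^{-\sqrt{L_0}})$. A step of inverse iteration with shift $c+i\eps$ multiplies the tangent of this angle by at most $\sqrt2\,\eps/(\delta-\eps)$. Thus $O(\sqrt{L_0})$ further solves suffice.

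Conversely, a vector within angle $\delta\le1/2$ of an eigenvector has a Rayleigh quotient within $2\delta^2\le\delta$ of the eigenvalue. One product for each returned vector therefore gives an algorithm that succeeds with accuracy $\delta$. Now apply Theorem~\ref{thm:main}(ii) with $\eps=\delta$.
\end{proof}

In localisation problems, the prior information is often a subspace, such as the vectors supported in a given region \cite{ovall,darrow}. The upper bound carries over to this setting, with a number of solves that does not depend on how many unwanted eigenvalues lie nearby.

\begin{corollary}\label{cor:subspace}
Fix $\theta$ and $d\ge1$. Let $A$ be self-adjoint and let $\mathcal{U}$ be a given subspace of dimension $d$. One can compute at most $d/p$ numbers such that every eigenvalue in $[-1,1]$ with an eigenvector within angle $\theta$ of $\mathcal{U}$ is within $\eps$ of one of them. As $\eps\to0$, this takes at most $(\lceil d/p\rceil-1+o(1))L/\log L$ solves, each with $d$ right-hand sides.
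\end{corollary}

\begin{proof}
Let $\vec{u}_1,\dots,\vec{u}_d$ be an orthonormal basis of $\mathcal{U}$. Consider the operator $A\oplus\dots\oplus A$ and the vector $d^{-1/2}(\vec{u}_1,\dots,\vec{u}_d)$. If a unit eigenvector $\vec{v}$ for $\lambda$ is within angle $\theta$ of $\mathcal{U}$, then the overlap with $\lambda$ is
\[
 \frac1d\sum_i\|P_\lambda\vec{u}_i\|^2\ge\frac1d\sum_i|\vec{v}^*\vec{u}_i|^2\ge\frac pd .
\]
Apply Theorem~\ref{thm:main}(i) with $p/d$ in place of $p$.
\end{proof}

\section{Conclusion}

We have determined the leading-order worst-case number of exact shifted solves needed to compute the eigenvalues singled out by an approximate eigenvector, for every fixed angle between $0$ and $90^\circ$. The answer is $\lceil\tan^2\theta\rceil\log(1/\eps)/\log\log(1/\eps)$. It is attained without any gap assumption by an iteration with complex shifts, and it cannot be improved by randomisation or by a fixed number of additional right-hand sides. For initial angles below $\arcsin(1/\sqrt3)$, PRQI with the residual norm as imaginary shift converges superlinearly whatever the gap, and is asymptotically within a factor of two of this optimum.

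The results are asymptotic. The lower-order terms depend on $\theta$ and have not been optimised, and we have not tested whether the multilevel iteration saves work at practical tolerances. Natural next steps are an analysis with inexact solves, bounds that are uniform as $\theta$ approaches $90^\circ$, and a lower bound matching Corollary~\ref{cor:subspace}.

\end{document}
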